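# A Short Proof of the Sample Complexity and Error Bound of ALKIA-X

Claude

*Autonomous unpublished manuscript*

## Abstract

ALKIA-X, introduced in a thesis by Tokmak, approximates a black-box function on an $n$-dimensional cube by adaptive and localized kernel interpolation. The main theorem of the thesis states that, under suitable assumptions, the algorithm approximates an $L$-Lipschitz function with uniform error at most $\bar\epsilon$ from $\mathcal O((L/\bar\epsilon)^n)$ samples. We give a simpler, self-contained proof. After rescaling, the first stopping test on every sub-domain, for every tolerance, is controlled by one fixed continuous function $G$ with $G(0)<1$. Continuity at the origin then gives the full rate, with no estimate of a covariance matrix or of the extrapolation formula.

## 1 Introduction

This section describes the theorem, the earlier work, and what is new here.

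### 1.1 Motivation

A model predictive controller (MPC) that tolerates input errors of size $\bar\epsilon$ keeps its guarantees when its control law $f$ is replaced by an explicit function $h$ with

$$|f(x)-h(x)|\le\bar\epsilon\qquad\forall x\in\mathcal X \tag{1.1}$$

(cf. [3]). ALKIA-X [1] builds such a function by subdividing the domain until each piece passes a test. Its guarantee is [1, Theorem 4]. The main work in the original proof is to estimate each ingredient of that test in turn. We show that the symmetries of the test make these estimates unnecessary.

### 1.2 Related Work

**ALKIA-X.** The algorithm and the theorem are due to Tokmak [1]. Two observations that we use also appear there: the covariance matrices do not depend on the size of the sub-domain [1, Section 4.1], and the norm of the mean-shifted interpolant tends to zero as the sub-domain shrinks [1, Section 5.1]. The thesis offers the second as intuition and derives the rate by a separate calculation.

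The journal version [2] analyzes a modified algorithm and measures the continuity of $f$ through the kernel. Wenzel, Tokmak, and Fiedler [4] develop a different estimator of the reproducing kernel Hilbert space (RKHS) norm. Our comparison is with [1], which contains the only proof of this statement known to us. We have not examined the proof for the variant in [2, Section IV-C].

**Subdivision and scaling.** Counting cubes in an adaptive dyadic subdivision is classical [5], [6]. Transferring a local question to a fixed reference cell is the standard scaling argument of finite element analysis [7].

**Error bounds.** The power function bound and its proof by the Cauchy–Schwarz inequality are textbook material [8, Chapter 11].

### 1.3 Contributions

We prove [1, Theorem 4] at full strength and for the unchanged algorithm (cf. Theorem 1). The new step is to normalize the tolerance together with the sub-domain. The test is jointly homogeneous in $f$ and $\bar\epsilon$, so a qualitative continuity statement at tolerance $1$ gives the quantitative rate at every tolerance.

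The counting step and the error bound follow the same route as in [1], and we prove both in full. The only external result we use is the existence of the RKHS.

### 1.4 Outline

Section 2 proves the interpolation error bound. Section 3 defines the algorithm, proves the theorem, and compares the two proofs. Section 4 concludes.

## 2 Background on Kernel Interpolation

This section contains the one fact about interpolation that we need.

Let $k$ be a symmetric, strictly positive definite kernel on a set $\Omega$, with $k(x,x)=1$. There is a Hilbert space $H_k$ of functions on $\Omega$ that contains every $k(\cdot,x)$ and satisfies $g(x)=\langle g,k(\cdot,x)\rangle_k$ for all $g\in H_k$ and $x\in\Omega$ [9].

For a set $X=\{x_1,\dots,x_m\}$ of distinct points, write $g_X=(g(x_i))_i$, $k_X(x)=(k(x,x_i))_i$, and $K_X=(k(x_i,x_j))_{i,j}$. The matrix $K_X$ is the covariance matrix. The power function is

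$$P_X(x)=\sqrt{1-k_X(x)^\top K_X^{-1}k_X(x)}\le 1. \tag{2.1}$$

**Lemma 1.** *For all $g\in H_k$ and $x\in\Omega$,*

$$|g(x)-g_X^\top K_X^{-1}k_X(x)|\le P_X(x)\,\|g\|_k .$$

*Proof.* Put $u=K_X^{-1}k_X(x)$ and $r=k(\cdot,x)-\sum_i u_i\,k(\cdot,x_i)$. The left-hand side equals $|\langle g,r\rangle_k|$, and

$$\|r\|_k^2=1-2u^\top k_X(x)+u^\top K_Xu=P_X(x)^2.$$

Apply the Cauchy–Schwarz inequality. ∎

## 3 ALKIA-X

Sections 3.1 and 3.2 restate the setting of [1] in shorter notation. Section 3.3 contains the proof, and Section 3.4 discusses it.

### 3.1 Sub-domains and RKHS Norm Extrapolation

Let $\mathcal X=[0,1]^n$, $f:\mathcal X\to\mathbb R$, and $\bar\epsilon>0$. The hyperparameters are a function $\widetilde k:[0,\infty)\to\mathbb R$, a number $C_\ell>0$, and integers $\underline M\ge2$ and $\overline M\ge 2\underline M-1$.

A *sub-domain* is a dyadic cube $\mathcal X_a=x_a+w_a[0,1]^n\subseteq\mathcal X$ of width $w_a\in\{1,\frac12,\frac14,\dots\}$. It carries the scaled kernel

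$$k_a(x,x')=\widetilde k\!\left(\frac{\|x-x'\|_2}{\sqrt2\,C_\ell\,w_a}\right),\qquad x,x'\in\mathcal X_a. \tag{3.1}$$

An additional subscript $a$ marks the objects of Section 2 formed with $k_a$.

**Assumption 1.** *The kernels $k_a$ are strictly positive definite, and $\widetilde k(0)=1$.*

The uniform grid on $\mathcal X_a$ with $M\ge2$ points per axis is

$$X_{a,M}=x_a+w_a\left\{0,\tfrac1{M-1},\dots,1\right\}^n.$$

We write $M^+=2M-1$, so that $X_{a,M}\subset X_{a,M^+}$. The cells of a grid are called *local cubes*. For a local cube of $X_{a,M}$ with vertex set $V$, let $\overline P_{a,M}$ be the value of $P_{a,V}$ at its center. By translation invariance, this value is the same for all local cubes of the grid.

**Assumption 2.** *On each local cube with vertex set $V$, the function $P_{a,V}$ is maximal at the center.*

**Assumption 3.** *There is $L>0$ with $|f(x)-f(x')|\le L\|x-x'\|_\infty$ for all $x,x'\in\mathcal X$.*

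Let $\mu_{a,M}$ be the mean of $f$ over $X_{a,M}$, and let $v_{a,M}=f_{X_{a,M}}-\mu_{a,M}\mathbf 1$ be the vector of shifted samples. Put

$$\lambda(M)=2+\frac1{M-1},\qquad c=2^{-\lambda(\underline M)-1}\in(0,1).$$

The overestimated and the extrapolated RKHS norm [1, (5.7) and (5.13)] are

$$\hat\Gamma_{a,M}=\sqrt{v_{a,M}^\top K_{a,X_{a,M}}^{-1}v_{a,M}}+c\,\bar\epsilon,
\qquad
\overline\Gamma_{a,M}=\hat\Gamma_{a,M}\left(\frac{\hat\Gamma_{a,M^+}}{\hat\Gamma_{a,M}}\right)^{\lambda(M)}. \tag{3.2}$$

### 3.2 Pseudo Algorithm

The following procedure combines the offline and online parts of ALKIA-X [1, Algorithms 10 and 11].

**Algorithm 1.** Start with the task list $\{\mathcal X\}$. While the list is nonempty, remove a sub-domain $\mathcal X_a$ from it, set $M=\underline M$, and proceed as follows.

1. Sample $f$ on $X_{a,M^+}$ and test whether
$$\overline P_{a,M^+}\,\overline\Gamma_{a,M}\le\bar\epsilon. \tag{3.3}$$
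2. If (3.3) holds, *accept* $\mathcal X_a$ at level $M$. On each local cube of $X_{a,M^+}$, with vertex set $V$, define
$$h(x)=\mu_{a,M^+}+(f_V-\mu_{a,M^+}\mathbf 1)^\top K_{a,V}^{-1}k_{a,V}(x). \tag{3.4}$$
3. If (3.3) fails, replace $M$ by $M^+$. If the new $M$ satisfies $M^+\le\overline M$, return to step 1. Otherwise, *split* $\mathcal X_a$ into $2^n$ cubes of half the width and add them to the list.

At a point shared by several local cubes, any of them may be used to evaluate $h$.

**Assumption 4.** *If $\mathcal X_a$ is accepted at level $M$, then $g=(f-\mu_{a,M^+})|_{\mathcal X_a}$ lies in $H_{k_a}$ and $\|g\|_{k_a}\le\overline\Gamma_{a,M}$.*

Assumptions 1–4 follow from Assumptions 1, 3, 7, and 9 of [1], respectively. As in [1], the kernel assumptions are applied to the scaled kernels. We do not need the remaining hypotheses of [1, Theorem 4], namely continuity and monotonicity of $\widetilde k$ and membership of $f$ in the unscaled RKHS.

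### 3.3 Theoretical Analysis

Let $N$ be the number of points at which $f$ is sampled, including those on sub-domains that are later split. Counting repeated queries changes the bound below only by a constant factor, because the number of tests per sub-domain is bounded.

**Theorem 1** (cf. [1, Theorem 4]). *Under Assumptions 1–4, Algorithm 1 terminates with*

$$N\le 2\,\overline M^{\,n}\max\left\{1,\frac{2L}{\delta\bar\epsilon}\right\}^n, \tag{3.5}$$

*where $\delta>0$ depends only on $n$, $\widetilde k$, $C_\ell$, and $\underline M$. In particular, $N=\mathcal O((L/\bar\epsilon)^n)$ as $L/\bar\epsilon\to\infty$. The resulting function $h$ satisfies (1.1).*

*Proof.* **Part 1: Small sub-domains are accepted.** Let $Z$ be the uniform grid on $[0,1]^n$ with $2\underline M-1$ points per axis. For $y\in\mathbb R^Z$, let $G(y)$ be the extrapolated norm (3.2) computed from the samples $y$ on the unit cube, with $M=\underline M$ and tolerance $1$. The denominator in (3.2) is then at least $c>0$, so $G$ is continuous. Since $G(0)=c<1$, there is $\delta>0$ such that

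$$\|y\|_\infty\le\delta\quad\Longrightarrow\quad G(y)\le1. \tag{3.6}$$

The function $G$, and hence $\delta$, depends only on $n$, $\widetilde k$, $C_\ell$, and $\underline M$.

For any sub-domain $\mathcal X_a$, define

$$y_a(z)=\frac{f(x_a+w_az)-f(x_a)}{\bar\epsilon},\qquad z\in Z.$$

This normalization acts on (3.2) as follows.

- The map $z\mapsto x_a+w_az$ carries grids to grids and preserves the covariance matrices, because $w_a$ cancels in (3.1).
- Subtracting the constant $f(x_a)$ does not change the shifted samples.
- Dividing both the samples and the tolerance by $\bar\epsilon$ divides $\hat\Gamma$ and $\overline\Gamma$ by $\bar\epsilon$.

Therefore,

$$\overline\Gamma_{a,\underline M}=\bar\epsilon\,G(y_a). \tag{3.7}$$

Assumption 3 gives $\|y_a\|_\infty\le Lw_a/\bar\epsilon$. By (2.1), (3.6), and (3.7), every sub-domain with $Lw_a\le\delta\bar\epsilon$ passes its first test.

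**Part 2: Counting.** Let $R=\max\{1,2L/(\delta\bar\epsilon)\}$. A task of width $2^{-j}$ is either $\mathcal X$ itself or comes from splitting a cube of width $2^{1-j}$. In the second case, $L2^{1-j}>\delta\bar\epsilon$ by Part 1. In both cases, $2^j\le R$. Each dyadic cube becomes a task at most once, so the number of tasks is at most

$$\sum_{j\ge0:\ 2^j\le R}2^{nj}\le2R^n.$$

Within a task, the grids are strictly nested and have at most $\overline M^{\,n}$ points. Hence the algorithm terminates and (3.5) holds.

**Part 3: Accuracy.** Splitting preserves the union of the cubes, so the accepted sub-domains cover $\mathcal X$. Suppose $\mathcal X_a$ is accepted at level $M$, and let $x$ lie in one of its local cubes, with vertex set $V$. Apply Lemma 1 to the function $g$ of Assumption 4. Together with (3.4), Assumptions 2 and 4, and (3.3), this gives

$$|f(x)-h(x)|\le P_{a,V}(x)\,\|g\|_{k_a}\le\overline P_{a,M^+}\,\overline\Gamma_{a,M}\le\bar\epsilon. \qquad ∎$$

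### 3.4 Discussion

The proof in [1] reaches the conclusion of Part 1 in four steps:

1. It bounds the shifted samples by a sign-change argument [1, (5.14)].
2. It bounds the interpolant norms at every grid level, using Hölder's inequality and a uniform condition number bound [1, (5.1), (5.15)].
3. It chooses a critical width matched to that bound and to the value of $c$ [1, (5.16)].
4. It propagates these bounds through the extrapolation formula, using a uniform bound on the exponent [1, (5.9), (5.17)].

The identity (3.7) and the inequality $G(0)<1$ replace all four steps. The scale invariance behind (3.7) is not an additional ingredient, since [1] already relies on it to make the condition number bound uniform.

The following remarks are not needed for Theorem 1.

**Remark 1 (explicit constant).** A value of $\delta$ is easy to recover. Let $m=(2\underline M-1)^n$, and let $\sigma$ be the smallest eigenvalue of the covariance matrix of $Z$ on the unit cube. Then $\delta=c\sqrt{\sigma/m}$ works.

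Indeed, subtracting the mean does not increase the Euclidean norm. For $\|y\|_\infty\le\delta$, the fine-grid value of $\hat\Gamma$ is thus at most $\sqrt{m/\sigma}\,\delta+c=2c$. The coarse-grid value is at least $c$. With $\lambda=\lambda(\underline M)>1$, we get $G(y)\le c^{1-\lambda}(2c)^\lambda=\frac12$.

**Remark 2 (variants).** Parts 1 and 2 use only Assumptions 1 and 3. They hold unchanged for any $c\in(0,1)$, and also when both grids are shifted by the coarse-grid mean, as in [2].

Lipschitz continuity serves only to bound $\|y_a\|_\infty$. If $f$ is merely continuous, choose $w>0$ such that $|f(x)-f(x')|\le\delta\bar\epsilon$ whenever $\|x-x'\|_\infty\le w$. The same proof gives termination with $N\le2\overline M^{\,n}\max\{1,2/w\}^n$.

## 4 Summary and Outlook

The sample complexity of ALKIA-X follows from two properties of its stopping test: the test is invariant under rescaling, and it accepts all data sufficiently close to a constant. The error bound follows from one application of the Cauchy–Schwarz inequality.

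As in [1], the error bound is conditional on the extrapolated norm being a true upper bound (Assumption 4). Determining the functions for which this holds is a separate question, and the results of [4] may help to answer it.
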